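# Sharp normal approximation of the matrix-variate $T$ distribution over polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many linear inequalities are needed to tell the $d\times m$ matrix-variate $T$ distribution with $\nu$ degrees of freedom from its covariance-matched normal approximation. We show that the largest discrepancy over intersections of $N$ half-spaces has the exact order $\min\{1,\ \log^2(2N)/\nu,\ md/\nu\}$, for all $d,m,N$, all $\nu>2$ and all scale matrices. In particular, the factor $(md)^{3/2}$ in the Kolmogorov bound of Ouimet (2022) can be replaced by $\log^2(2md)$, and by nothing of smaller order.

## 1. Introduction

Let $d,m\in\mathbb N$ and $\nu>2$, and let $\Sigma$ and $\Omega$ be positive definite matrices of sizes $d$ and $m$. The centered matrix-variate $T$ law $\mathbb P_{\nu,\Sigma,\Omega}$ has a density on $\mathbb R^{d\times m}$ proportional to
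$$
\det\big(I_d+\nu^{-1}\Sigma^{-1}X\Omega^{-1}X^\top\big)^{-(\nu+m+d-1)/2};\tag{1}
$$
see Gupta and Nagar (1999, Chapter 4). Let $\mathbb Q_{\nu,\Sigma,\Omega}$ be the centered normal law with the same covariance, $\frac{\nu}{\nu-2}\Sigma\otimes\Omega$.

Ouimet (2022) expanded the log-ratio of the two densities as $\nu\to\infty$. He deduced one bound, $C(md)^{3/2}/\nu$, for five probability metrics, including total variation and the Kolmogorov metric. The Kolmogorov metric, however, only tests events defined by $md$ linear inequalities. How does the error depend on the number of inequalities? Let $\mathcal P_N$ be the class of intersections of at most $N$ closed half-spaces, and put
$$
\rho_N(\mathbb P,\mathbb Q):=\sup_{K\in\mathcal P_N}|\mathbb P(K)-\mathbb Q(K)|.
$$

Our starting point is the $\nu^{-1}$ term of Ouimet's expansion. With $\phi$ the standard normal density and $q_0(\Theta)=\operatorname{tr}((\Theta\Theta^\top)^2)$, its coefficient for identity scale matrices is
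$$
\tfrac14\operatorname{tr}\big((XX^\top)^2\big)-\tfrac{m+d+1}{2}\operatorname{tr}(XX^\top)+\tfrac{md(m+d+1)}{4}=\frac{q_0(\nabla)\phi(X)}{4\,\phi(X)}.
$$
The left side has large coefficients, but $|q_0|\le1$ on the unit sphere in every dimension.

Our first aim (Theorem 1) is to exploit this, by bounding the integral of any fourth-order derivative of $\phi$ over a polyhedron. Our second and main aim (Theorems 2 and 3) is to find the exact order of $\rho_N$ and the best uniform bound for the Kolmogorov metric. Both $d$ and $m$ may be much larger than $\nu$, so the local expansion cannot simply be integrated. We use an exact interpolation instead.

Polyhedra are the natural events in simultaneous inference. For example, the conjugate posterior of the coefficient matrix in multivariate regression is a matrix-variate $T$ law, and the joint coverage of intervals for $N$ contrasts is the probability of a set in $\mathcal P_{2N}$. The contrasts are often linearly dependent, so a useful bound should not assume that their correlation matrix is well conditioned.

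Section 2 states the results and compares them with earlier work. Section 3 contains the proofs, which rely on three lemmas from Appendix A.

**Notation.** The letters $c,C$ denote positive universal constants that may change from line to line. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. The $p\times p$ Wishart law with identity scale and $a>p-1$ degrees of freedom is $\mathrm W_p(a)$. A distance between random matrices means the distance between their laws.

## 2. Main Results

The first theorem involves neither the dimension nor the angles between the facets.

**Theorem 1.** *Let $q$ be a homogeneous polynomial of degree four on $\mathbb R^n$. For every $K\in\mathcal P_N$,*
$$
\Big|\int_K q(\nabla)\phi(x)\,\mathrm dx\Big|\le C\log^2(2N)\,\max_{|\theta|=1}|q(\theta)|.
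$$

For rectangles with independent coordinates, bounds of every order go back to Bentkus (1990) and Anderson et al. (1998). For general polyhedra, the basic estimate is Nazarov's surface area bound; see Klivans et al. (2008). Fang et al. (2023, Lemma 2.2) treated order two, and order three under angle conditions. Angle-free estimates at the third order are due to Gao and Zhang (2026) and Lopes and Masini (2026, Proposition 3.5).

We borrow three devices from these papers: disjoint normal cones, the pairing of two facets along a ridge, and log-concavity on a face. The weighted pairing in (4) below also appears in arXiv:2612.39623. The additional step at order four is a cancellation around faces of codimension three.

We can now answer the question of the introduction.

**Theorem 2 (Exact order over polyhedra).** *For all $d,m,N\in\mathbb N$, all $\nu>2$ and all positive definite $\Sigma,\Omega$,*
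$$
c\,\min\Big\{1,\frac{\log^2(2N)}{\nu},\frac{md}{\nu}\Big\}\le\rho_N(\mathbb P_{\nu,\Sigma,\Omega},\mathbb Q_{\nu,\Sigma,\Omega})\le C\,\min\Big\{1,\frac{\log^2(2N)}{\nu},\frac{md}{\nu}\Big\}.
$$

Thus, when $\nu$ is large and $md\ge\nu$, it takes $\exp(\Theta(\sqrt\nu))$ inequalities to separate the two laws by a small fixed amount, whatever the size and shape of the matrix. The upper bound $md/\nu$ is the easier part of the theorem. It parallels the known threshold for blocks of Haar orthogonal matrices (Jiang and Ma, 2019; Stewart, 2020).

Gaunt et al. (2026, Proposition 4) proved a nonasymptotic normal approximation for the matrix-variate $T$ law in the Wasserstein metric. For $\rho_N$, the best dimension-free estimate that we can extract from the literature comes from the Gaussian comparison inequality of Chernozhukov and Koike (2026, Proposition 5), which sharpens Lopes and Masini (2026, Theorem 2.2). Applied conditionally on the mixing matrix, it gives the order $\log^{3/2}(2N)/\sqrt\nu$, or $\log(2N)/\sqrt\nu$ when $\min\{d,m\}=1$. For sums of $n$ independent vectors, Chernozhukov et al. (2026) obtain sharp rates of order $n^{-1/2}$ under arbitrary covariance. The expansion of Koike (2024) has a remainder of order nearly $n^{-1}$, but it needs a lower bound on the eigenvalues of the covariance.

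Let $d_{\mathrm K}$ be the Kolmogorov metric, that is, the uniform distance between the joint distribution functions of the $md$ entries.

**Theorem 3 (Kolmogorov metric).** *For all $d,m\in\mathbb N$, all $\nu>2$ and all positive definite $\Sigma,\Omega$,*
$$
d_{\mathrm K}(\mathbb P_{\nu,\Sigma,\Omega},\mathbb Q_{\nu,\Sigma,\Omega})\le C\min\Big\{1,\frac{\log^2(2md)}{\nu}\Big\}.
$$
*If $\Sigma$ and $\Omega$ are diagonal, the reverse inequality holds with $c$ in place of $C$.*

As an illustration, take $n>d+2$ independent observations from $\mathrm N(\mu,\sigma^2I_d)$, with sample mean $\bar x$ and scatter matrix $S$. The vector $\sqrt{n(n-d-2)}\,S^{-1/2}(\bar x-\mu)$, whose squared length is a multiple of Hotelling's statistic, corresponds to $m=1$ and $\nu=n-d$. Its Kolmogorov distance to $\mathrm N(0,I_d)$ therefore tends to zero if and only if $(n-d)/\log^2(2d)\to\infty$.

## 3. Proofs

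### Proof of Theorem 1

We may assume that $K$ has nonempty interior and, after replacing $K$ by $K\times\mathbb R^3$, that $n\ge4$. Write $q(\theta)=\kappa(\theta,\theta,\theta,\theta)$, where $\kappa$ is symmetric and $4$-linear. By polarization and scaling, it suffices to prove the bound $C\log^2(2N)$ when $|\kappa|\le1$ on quadruples of unit vectors.

For $j=1,2,3$, let $\mathcal F_j$ be the set of faces of $K$ of codimension $j$. There are at most $N^j$ of them. For $F\in\mathcal F_j$, let $E_F$ be the linear space parallel to $F$ and $\mathcal C_F\subset E_F^\perp$ the outer normal cone. Let $\omega_F$ be the $(j-1)$-dimensional measure of the set of unit vectors in $\mathcal C_F$. A facet has $\omega_F=1$ and one outer unit normal $\mathbf n_F$. Using Lebesgue measure on each face, define
$$
g_F=\int_F\phi,\qquad \mu_F=\frac1{g_F}\int_Fx\,\phi,\qquad H_F=\int_F\nabla^2\phi,\qquad \mathcal M_j=\sum_{F\in\mathcal F_j}\omega_Fg_F(1+|\mu_F|)^{4-j}.
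$$

Write $G\prec F$ if $G$ is a facet of $F$, and let $\mathbf n_{F,G}\in E_F$ be the outer unit normal of $F$ along $G$. The cones $\mathcal C_F$ with $F\succ G$ are the facets of $\mathcal C_G$. Moreover, $\mathbf n_{F,G}$ is the *inner* unit normal of $\mathcal C_G$ along $\mathcal C_F$, because it lies in $E_G^\perp\cap E_F$ and $-\mathbf n_{F,G}$ points from $G$ into $K$.

For vectors $u,v$, consider the function $\psi(u,v):=\kappa(u,v,\nabla,\nabla)\phi$. Apply the divergence theorem on $K$, and then tangentially on each facet. Gaussian decay justifies this on unbounded faces. We get
$$
\int_Kq(\nabla)\phi=\sum_{F\in\mathcal F_1}\int_F\partial_{\mathbf n_F}\psi(\mathbf n_F,\mathbf n_F)+\sum_{G\in\mathcal F_2}\int_G\sum_{F\succ G}\psi(\mathbf n_F,\mathbf n_{F,G})=:\mathcal I_1+\mathcal I_2.\tag{2}
$$
For unit $u,v$, the matrix $\kappa(u,v,\cdot,\cdot)$ has operator norm at most one. Hence $|\int_G\psi(u,v)|\le\|H_G\|_*$.

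*The term $\mathcal I_2$.* A ridge $G\in\mathcal F_2$ lies in exactly two facets $F,F'$. Let $u(t)$, $0\le t\le\omega_G$, be the unit-speed arc of unit vectors in $\mathcal C_G$ from $\mathbf n_F$ to $\mathbf n_{F'}$. Then $\mathbf n_{F,G}=u'(0)$, $\mathbf n_{F',G}=-u'(\omega_G)$ and $u''=-u$. Therefore
$$
\sum_{F\succ G}\psi(\mathbf n_F,\mathbf n_{F,G})=\int_0^{\omega_G}\{\psi(u,u)-\psi(u',u')\}\,\mathrm dt,
$$
and $|\mathcal I_2|\le2\sum_{F\in\mathcal F_2}\omega_F\|H_F\|_*$. By Lemma 1(b) and (c),
$$
\sum_{F\in\mathcal F_2}\omega_F\|H_F\|_*\le2\mathcal M_2+\sum_{G\in\mathcal F_3}g_G\Big\langle\mu_G,\sum_{F\succ G}\omega_F\mathbf n_{F,G}\Big\rangle\le2\mathcal M_2+2\mathcal M_3.\tag{3}
$$

*The term $\mathcal I_1$.* On a facet $F$, the function $\langle x,\mathbf n_F\rangle$ equals a constant $b_F$ with $|b_F|\le|\mu_F|$, and
$$
\partial_{\mathbf n_F}\nabla^2\phi=(\mathbf n_Fx^\top+x\mathbf n_F^\top)\phi-b_F\nabla^2\phi.
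$$
Together with Lemma 1(b), this gives
$$
|\mathcal I_1|\le\sum_{F\in\mathcal F_1}\big(2g_F|\mu_F|+|b_F|\,\|H_F\|_*\big)\le2\mathcal M_1+\sum_{G\in\mathcal F_2}g_G\sum_{F\succ G}|b_F|\langle\mu_G,\mathbf n_{F,G}\rangle.\tag{4}
$$
Since $b_F=\langle\mu_G,\mathbf n_F\rangle$ for $G\prec F$, the inner sum equals $h(0)-h(\omega_G)$, where $h(t)=|\langle\mu_G,u(t)\rangle|\,\langle\mu_G,u'(t)\rangle$. The function $h$ is $|\mu_G|^2$-Lipschitz, so $|\mathcal I_1|\le2\mathcal M_1+\mathcal M_2$.

Finally, $\mathcal M_j\le C\log^2(2N)$ by Lemma 1(a). ∎

### Proof of Theorem 2

The class $\mathcal P_N$ is invariant under invertible linear maps. By the mixture representation of (1) (Gupta and Nagar, 1999, Theorem 4.2.1), the distance to be estimated equals $\rho_N(X_\nu,Z)$, where
$$
X_\nu=V_\nu^{1/2}Z,\qquad V_\nu=(\nu-2)S^{-1},\qquad S\sim\mathrm W_d(\nu+d-1),
$$
and $Z$ is an independent $d\times m$ standard normal matrix. By conditioning, the same invariance gives
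$$
\rho_N(MX,MY)\le\rho_N(X,Y)\tag{5}
$$
whenever $M$ is an invertible random matrix independent of $X$ and $Y$. Put $\Lambda=\min\{\log^2(2N),md\}$. Steps 1–3 prove the upper bound, and Steps 4–5 prove the lower bound.

**Step 1: two quartic operators.** For symmetric $d\times d$ matrices $P,Q$, let $q_{P,Q}(\Theta)=\operatorname{tr}(P\Theta\Theta^\top Q\Theta\Theta^\top)$. We claim that, for $K\in\mathcal P_N$,
$$
\Big|\int_Kq_{P,Q}(\nabla)\phi\Big|\le C\Lambda\|P\|\|Q\|,\qquad\Big|\int_K\Delta^2\phi\Big|\le C\Lambda.\tag{6}
$$
The bounds with $\log^2(2N)$ follow from Theorem 1, since $|q_{P,Q}(\Theta)|\le\|P\|\|Q\||\Theta|^4$.

For the bounds with $md$, write $q(\theta)=\sum a_{ijkl}\theta_i\theta_j\theta_k\theta_l$. The Cauchy–Schwarz inequality and the orthogonality of Hermite polynomials give $(\int|q(\nabla)\phi|)^2\le24\sum a_{ijkl}^2$. For the natural coefficient arrays, this sum of squares equals $m^2|P|^2|Q|^2\le(md)^2\|P\|^2\|Q\|^2$ when $q=q_{P,Q}$, and $(md)^2$ when $q(\Theta)=|\Theta|^4$. This proves (6).

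**Step 2: an exact interpolation.** Let $D$ be a fixed positive definite $r\times r$ matrix, and let $U$ be a $d\times r$ standard normal matrix independent of $Z$. We claim that
$$
\rho_N\big((I_d+UDU^\top)^{1/2}Z,\ (1+\operatorname{tr}D)^{1/2}Z\big)\le C\Lambda\|D\|.\tag{7}
$$
We may take $D=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$. For $0\le s\le1$, put
$$
R_s=\{1+(1-s)\operatorname{tr}D\}I_d+sUDU^\top,\qquad B=UD^2U^\top.
$$
Let $\phi_R$ be the density of $R^{1/2}Z$ for fixed $R$. Its Fourier transform at $\Theta$ is $e^{-\operatorname{tr}(RA)/2}$, where $A=\Theta\Theta^\top$. Gaussian integration by parts in each column $U_k$ of $U$ gives
$$
\frac{\mathrm d}{\mathrm ds}\mathbb E\,e^{-\operatorname{tr}(R_sA)/2}=\frac12\sum_{k=1}^r\lambda_k\,\mathbb E\big[(\operatorname{tr}A-U_k^\top AU_k)\,e^{-\operatorname{tr}(R_sA)/2}\big]=\frac s2\,\mathbb E\big[\operatorname{tr}(BA^2)\,e^{-\operatorname{tr}(R_sA)/2}\big].
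$$
Since $R_s\succeq I_d$ and $\mathbb E\|B\|<\infty$, Fourier inversion and Fubini's theorem apply. They yield
$$
\Pr(R_1^{1/2}Z\in K)-\Pr(R_0^{1/2}Z\in K)=\int_0^1\frac s2\,\mathbb E\Big[\int_Kq_{B,I_d}(\nabla)\phi_{R_s}\Big]\mathrm ds.
$$
Conditionally on $U$, the substitution $x=R_s^{1/2}y$ turns the inner integral into
$$
\int_{R_s^{-1/2}K}q_{P,Q}(\nabla)\phi,\qquad P=R_s^{-1/2}BR_s^{-1/2},\quad Q=R_s^{-1}.
$$
Here $\|Q\|\le1$. Although $\|B\|$ grows with $d$, we have $0\preceq sB\preceq\|D\|R_s$, so $s\|P\|\le\|D\|$. Now (7) follows from (6).

**Step 3: raising the degrees of freedom.** The upper bound is trivial for $\nu<16$. Let $\nu\ge16$ and $r=\lfloor\nu/8\rfloor$. Partition a matrix with law $\mathrm W_{d+r}(\nu+r+d-1)$ into blocks $S_{ij}$, with $S_{11}$ of size $d$. By the block factorization of the Wishart density (Gupta and Nagar, 1999, Theorem 3.3.9), the matrices
$$
S_{11}\sim\mathrm W_d(\nu+r+d-1),\qquad U=S_{11}^{-1/2}S_{12},\qquad W=S_{22}-U^\top U\sim\mathrm W_r(\nu+r-1)
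$$
are independent, and $U$ is standard normal. The other Schur complement has law $\mathrm W_d(\nu+d-1)$, and
$$
(S_{11}-S_{12}S_{22}^{-1}S_{21})^{-1}=S_{11}^{-1/2}(I_d+UW^{-1}U^\top)S_{11}^{-1/2}.
$$
Consequently, $X_\nu$ has the law of $V_{\nu+r}^{1/2}R^{1/2}Z$ with independent factors, where
$$
R=a(I_d+UW^{-1}U^\top),\qquad a=\frac{\nu-2}{\nu+r-2}\ge\frac12.
$$
Put $\sigma^2=a(1+\operatorname{tr}W^{-1})$. By (5),
$$
\rho_N(X_\nu,X_{\nu+r})\le\rho_N(R^{1/2}Z,\sigma Z)+\rho_N(\sigma Z,Z).\tag{8}
$$

For the first term, let $\ell=\lfloor\nu\rfloor-1$, so that $\ell\ge\nu/2\ge4r$. In law, $W$ is the sum of independent $\mathrm W_r(\ell)$ and $\mathrm W_r(\nu+r-1-\ell)$ matrices. The least singular value of an $\ell\times r$ standard normal matrix is below $\sqrt\ell-\sqrt r-t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Taking $t=\sqrt\ell/4$ gives
$$
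\Pr(\|W^{-1}\|>32/\nu)\le e^{-\nu/64}.
$$
Applying (7) conditionally on $W$, we bound the first term of (8) by $C\Lambda/\nu+e^{-\nu/64}\le C\Lambda/\nu$.

For the second term, each diagonal entry of $W^{-1}$ has the law of $1/\chi^2_\nu$. Hence $\mathbb E\sigma^2=1$ and, by Minkowski's inequality,
$$
\operatorname{Var}(\sigma^2)\le\frac{2r^2}{(\nu-2)^2(\nu-4)}\le\frac C\nu.
$$
Let $f(t)=\Pr(\sqrt tZ\in K)$. The heat equation gives $f''(t)=(2t)^{-2}\int_{K/\sqrt t}\Delta^2\phi$, so $|f''|\le C\Lambda$ on $[1/2,\infty)$ by (6). Since $\sigma^2\ge1/2$, Taylor's formula gives $|\mathbb Ef(\sigma^2)-f(1)|\le C\Lambda/\nu$.

Thus $\rho_N(X_\nu,X_{\nu+r})\le C\Lambda/\nu$. Iterate along $\nu_0=\nu$ and $\nu_{i+1}=\nu_i+\lfloor\nu_i/8\rfloor\ge\frac{17}{16}\nu_i$. With $d,m$ fixed, $X_{\nu_i}\to Z$ in total variation by Scheffé's lemma. Therefore
$$
\rho_N(X_\nu,Z)\le C\Lambda\sum_{i\ge0}\nu_i^{-1}\le\frac{C\Lambda}{\nu}.
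$$

**Step 4: amplifying the discrepancy.** Define $b\ge0$ by
$$
b^2=\min\big\{\log N,\ \sqrt{md/32},\ \sqrt\nu\big\},
$$
and let $b_0$ be a large universal constant. If $b<b_0$, then $\min\{\nu,\Lambda\}\le C$, and the lower bound follows from Lemma 3(b), applied to one entry of $X_\nu$. Suppose that $b\ge b_0$. Then $\min\{\nu,\Lambda\}\le32b^4$, so it suffices to show that $\rho_N(X_\nu,Z)\ge cb^4/\nu$.

Take $k\le C\nu/b^4$ and $\xi$ as in Lemma 2. Let $M$ be a product of $k$ independent copies of $V_\nu^{1/2}$, independent of $Z$. Removing the factors one at a time from the right and using (5), we obtain
$$
\rho_N(MZ,Z)\le k\,\rho_N(X_\nu,Z).\tag{9}
$$
It remains to prove that $\rho_N(MZ,Z)\ge c$. For a fixed unit vector $w$, the variable $w^\top V_\nu w$ has the law of $(\nu-2)/\chi_\nu^2$. Successive conditioning then shows that
$$
w^\top MM^\top w\ \text{ has the law of }\ \xi.\tag{10}
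$$

**Step 5: a random polyhedron.** We use a random intersection of half-spaces in the manner of Nazarov (2003), here with normals of rank one. Let $u_i$ and $v_i$, $i\ge1$, be uniform on $\{\pm d^{-1/2}\}^d$ and $\{\pm m^{-1/2}\}^m$, independent of each other and of $(M,Z)$. Set $Y_i=u_i^\top MZv_i$ and $\tau=\bar\Phi(b)$. By (10) and Lemma 2,
$$
\Pr(Y_1>b)=\mathbb E\,\bar\Phi(b/\sqrt\xi)\ge2\tau.\tag{11}
$$

Given everything except $Z$, the pair $(Y_1,Y_2)$ is centered normal with covariance $\Psi_{ij}=(u_i^\top MM^\top u_j)\langle v_i,v_j\rangle$. Let $\eta$ be the maximum of $|w^\top MM^\top w-1|$ over the normalizations $w$ of the nonzero vectors among $u_1,u_2,u_1\pm u_2$. Polarization gives $|u_1^\top(MM^\top-I_d)u_2|\le\eta$, so
$$
\|\Psi-I_2\|\le2\eta+|\beta|,\qquad\beta:=\langle u_1,u_2\rangle\langle v_1,v_2\rangle.
$$
By (10) and Lemma 2, the conditional expectation of $e^{8b^2\min\{\eta,1\}}$ given the $u_i,v_i$ is at most $C$. Next let $t=\pm4b^2$, and let $z$ be an independent standard normal variable. Two applications of $\cosh x\le e^{x^2/2}$ give
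$$
\mathbb Ee^{t\beta}\le\mathbb Ee^{t^2\langle u_1,u_2\rangle^2/(2m)}=\mathbb Ee^{tz\langle u_1,u_2\rangle/\sqrt m}\le\mathbb Ee^{t^2z^2/(2md)}=\Big(1-\frac{16b^4}{md}\Big)^{-1/2}\le\sqrt2.
$$
Lemma 3(a) now yields
$$
\Pr(Y_1>b,\ Y_2>b)\le C\tau^2\,\mathbb E\big[e^{4b^2|\beta|}e^{8b^2\min\{\eta,1\}}\big]\le C_1\tau^2,\tag{12}
$$
where $C_1\ge1$ is universal and is unaffected by increasing $b_0$.

Choose $b_0$ so large that $C_1\tau\le1/2$ and $1/\tau\le e^{b^2}$. Then $J=\lfloor1/(C_1\tau)\rfloor$ satisfies $J\le N$ and $1/(2C_1)\le J\tau\le1/C_1$. Put
$$
K=\{x\in\mathbb R^{d\times m}:u_i^\top xv_i\le b\ \text{ for all } i\le J\}.
$$
The union bound gives $\Pr(Z\notin K)\le J\tau$. Bonferroni's inequality, (11) and (12) give
$$
\Pr(MZ\notin K)\ge2J\tau-\tfrac12C_1J^2\tau^2\ge\tfrac32J\tau.
$$
Some realization of $K$ therefore separates $MZ$ from $Z$ by at least $1/(4C_1)$. By (9), the lower bound follows. ∎

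### Proof of Theorem 3

Orthants belong to $\mathcal P_{md}$, so the upper bound follows from Theorem 2.

For diagonal $\Sigma$ and $\Omega$, rescaling the entries reduces the distance to $d_{\mathrm K}(X_\nu,Z)$. Transposition exchanges $d$ and $m$ in (1), so we may assume that $m\ge d$. The first row of $X_\nu$ has the law of $\sqrt\zeta\,z$, where $\zeta\sim(\nu-2)/\chi^2_\nu$ and $z\sim\mathrm N(0,I_m)$ are independent. Taking marginals does not increase $d_{\mathrm K}$.

Put $b^2=\min\{\log m,\sqrt\nu\}$. If $b<b_0$, then $\min\{\nu,\log^2(2md)\}\le C$, and Lemma 3(b) gives the result. Otherwise $\min\{\nu,\log^2(2md)\}\le9b^4$, and we take $k,\xi$ from Lemma 2. Positive dilations preserve orthants, so, as in (9),
$$
d_{\mathrm K}(\sqrt\xi\,z,z)\le k\,d_{\mathrm K}(\sqrt\zeta\,z,z).
$$
By Lemmas 2 and 3(a), the variables $Y_i=\sqrt\xi\,z_i$ satisfy (11) and the final bound in (12), now with $\Psi=\xi I_2$. The end of Step 5 applies to $K=\{x:x_i\le b\text{ for }i\le J\}$, where $J\le e^{b^2}\le m$. This set is an increasing limit of orthants, so $d_{\mathrm K}(\sqrt\xi\,z,z)\ge c$. Hence $d_{\mathrm K}(X_\nu,Z)\ge c/k\ge cb^4/\nu$. ∎

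## Appendix A. Technical computations

The first lemma supplies the estimates on faces used in the proof of Theorem 1, whose notation we keep.

**Lemma 1.**

(a) *For $j=1,2,3$, we have $\mathcal M_j\le C\log^2(2N)$.*

(b) *For $j=1,2$ and $F\in\mathcal F_j$,*
$$
\|H_F\|_*\le g_F(j+2|\mu_F|^2)+\sum_{G\prec F}g_G\langle\mu_G,\mathbf n_{F,G}\rangle.
$$

(c) *For $G\in\mathcal F_3$, we have $\big|\sum_{F\succ G}\omega_F\mathbf n_{F,G}\big|\le2\omega_G$.*

**Proof.** (a) The set $\operatorname{relint}F+\mathcal C_F$ consists of the points whose projection onto $K$ lies in $\operatorname{relint}F$, so these sets are disjoint. For $x\in F$ and $y\in\mathcal C_F$, we have $\langle x,y\rangle=\langle\mu_F,y\rangle$. The Gaussian measure of $\operatorname{relint}F+\mathcal C_F$ is thus
$$
g_F\int_{\mathcal C_F}e^{-\langle\mu_F,y\rangle-|y|^2/2}\,\mathrm dy\ge\omega_Fg_F\int_0^\infty t^{j-1}e^{-|\mu_F|t-t^2/2}\,\mathrm dt\ge\frac{c\,\omega_Fg_F}{(1+|\mu_F|)^j}.
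$$
These measures sum to at most one. Hence the faces with $|\mu_F|^2\le12\log(2N)$ contribute at most $C\log^2(2N)$ to $\mathcal M_j$.

The integral of $\phi$ over any affine subspace is at most one. By Jensen's inequality,
$$
1\ge\int_F\phi(x-\mu_F)=\int_Fe^{\langle\mu_F,x\rangle-|\mu_F|^2/2}\phi(x)\ge g_Fe^{|\mu_F|^2/2}.
$$
Each remaining face therefore contributes at most $Ce^{-|\mu_F|^2/4}\le CN^{-3}$, and there are at most $N^3$ such faces.

(b) Let $\Gamma_F$ be the covariance matrix of the probability density $\phi/g_F$ on $F$. A standard normal vector conditioned on a convex set has covariance at most the identity (Brascamp and Lieb, 1976). Applying this in the affine hull of $F$ gives $\Gamma_F\preceq I_n$. Since $H_F=g_F\mu_F\mu_F^\top-g_F(I_n-\Gamma_F)$, it follows that
$$
\|H_F\|_*\le g_F|\mu_F|^2+g_F\operatorname{tr}(I_n-\Gamma_F)=2g_F|\mu_F|^2+\int_F(n-|x|^2)\phi.
$$
Let $\Pi$ be the orthogonal projection onto $E_F$. The field $\phi(x)\Pi x$ has tangential divergence $(n-j-|\Pi x|^2)\phi$, which is at least $(n-j-|x|^2)\phi$. Its flux through $G\prec F$ is $g_G\langle\mu_G,\mathbf n_{F,G}\rangle$. The divergence theorem gives (b).

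(c) Intersect the three-dimensional cone $\mathcal C_G$ with the unit ball. The boundary of this body consists of a spherical piece of area $\omega_G$ and of flat sectors of areas $\omega_F/2$ with outer normals $-\mathbf n_{F,G}$. The outer normal integrates to zero over the whole boundary, which gives (c). ∎

The other two lemmas are used for the lower bounds.

**Lemma 2.** *There is a universal constant $\alpha\ge1$ with the following property. Let $b^2\ge\max\{\alpha,64\}$, $\nu\ge b^4$ and $k=\lceil\alpha^2\nu/b^4\rceil$. If $\xi$ is a product of $k$ independent copies of $(\nu-2)/\chi^2_\nu$, then*
$$
\mathbb E\,\bar\Phi(b/\sqrt\xi)\ge2\bar\Phi(b),\qquad\mathbb E\,e^{8b^2\min\{|\xi-1|,1\}}\le C.
$$

**Proof.** The function
$$
L(s):=\log\mathbb E\xi^s=k\big\{s\log\tfrac{\nu-2}{2}+\log\Gamma(\tfrac\nu2-s)-\log\Gamma(\tfrac\nu2)\big\}
$$
vanishes at $0$ and $1$. We have $1/x\le(\log\Gamma)''(x)\le2/x$ for $x\ge1$, and $\alpha^2/b^4\le k/\nu\le2\alpha^2/b^4$. Thus $\alpha^2/b^4\le L''\le16\alpha^2/b^4$ on $[-\nu/4,\nu/4]$. Since $L(s)=\frac12s(s-1)L''(\tilde s)$ for some $\tilde s$ in the convex hull of $\{0,1,s\}$,
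$$
\frac{\alpha^2s^2}{4b^4}\le L(s)\le\frac{12\alpha^2s^2}{b^4},\qquad2\le|s|\le\nu/4.\tag{13}
$$

Take $s=4b^2/\alpha$. Then $L(s)\ge4$ and $L(2s)\le768$. By the Paley–Zygmund inequality, $\Pr(\xi^s\ge e^2)\ge c_0$, where $c_0>0$ does not depend on $\alpha$. On this event,
$$
b^2/\xi\le b^2e^{-\alpha/(2b^2)}\le b^2-\alpha/4.
$$
The function $e^{x^2/2}\bar\Phi(x)$ is decreasing, so $\mathbb E\,\bar\Phi(b/\sqrt\xi)\ge c_0e^{\alpha/8}\bar\Phi(b)$. Fix $\alpha$ such that $c_0e^{\alpha/8}\ge2$.

Finally, $\min\{|\xi-1|,1\}\le2|\log\xi|$. The second expectation is therefore at most $e^{L(16b^2)}+e^{L(-16b^2)}$, which is bounded by (13). ∎

**Lemma 3.**

(a) *Let $(Y_1,Y_2)$ be centered normal with covariance $\Psi$, and put $\delta=\|\Psi-I_2\|$. For $b\ge1$,*
$$
\Pr(Y_1>b,\ Y_2>b)\le C\,\bar\Phi(b)^2e^{4b^2\min\{\delta,1\}}.
$$

(b) *Let $\zeta\sim(\nu-2)/\chi_\nu^2$ and $z\sim\mathrm N(0,1)$ be independent. Then $d_{\mathrm K}(\sqrt\zeta\,z,z)\ge c/\nu$ for all $\nu>2$.*

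**Proof.** (a) For $x\ge1/2$, the tail $\bar\Phi(x)$ lies between two constant multiples of $x^{-1}e^{-x^2/2}$. If $\delta>1/2$, the right side therefore exceeds one for a suitable $C$. If $\delta\le1/2$, the density of the pair is at most $(1+\delta)/(1-\delta)\le3$ times that of $\mathrm N(0,(1+\delta)I_2)$. The probability is then at most $3\bar\Phi(b/\sqrt{1+\delta})^2\le C\bar\Phi(b)^2e^{b^2\delta}$.

(b) The function $f(t)=\Phi(t^{-1/2})$ has a bounded third derivative on $(0,\infty)$, and $f''(1)=\phi(1)/2$. As $\nu\to\infty$, we have $\mathbb E\zeta=1$, $\operatorname{Var}\zeta=2/(\nu-4)$ and $\mathbb E|\zeta-1|^3=O(\nu^{-3/2})$. Hence
$$
\Pr(\sqrt\zeta\,z\le1)-\Phi(1)=\frac{\phi(1)}{2\nu}+O(\nu^{-3/2}),
$$
which proves the claim for large $\nu$. The distance is continuous and positive in $\nu\in(2,\infty)$, and it tends to $1/2$ as $\nu\downarrow2$. This covers the remaining values. ∎

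## References

Anderson, N. H., Hall, P., Titterington, D. M. (1998). Edgeworth expansions in very-high-dimensional problems. *J. Statist. Plann. Inference* 70, 1–18.

Bentkus, V. (1990). Smooth approximations of the norm and differentiable functions with bounded support in Banach space $l_\infty^k$. *Lithuanian Math. J.* 30, 223–230.

Brascamp, H. J., Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22, 366–389.

Chernozhukov, V., Chetverikov, D., Kato, K., Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Chernozhukov, V., Koike, Y. (2026). Intrinsic geometry for Gaussian anti-concentration, bootstrap and approximations. arXiv:2612.24214.

Davidson, K. R., Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland.

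Fang, X., Koike, Y., Liu, S.-H., Zhao, Y.-K. (2023). High-dimensional central limit theorems by Stein's method in the degenerate case. arXiv:2305.17365.

Gao, Z., Zhang, W. (2026). Cubic-root Gaussian approximation under unrestricted covariance. arXiv:2608.30221.

Gaunt, R. E., Ouimet, F., Richards, D. (2026). Stein's method for the matrix normal distribution. arXiv:2601.11422.

Gupta, A. K., Nagar, D. K. (1999). *Matrix Variate Distributions*. Chapman and Hall/CRC.

*High-dimensional Gaussian approximation over rectangles under a pairwise correlation gap* (2026). arXiv:2612.39623.

Jiang, T., Ma, Y. (2019). Distances between random orthogonal matrices and independent normals. *Trans. Amer. Math. Soc.* 372, 1509–1553.

Klivans, A. R., O'Donnell, R., Servedio, R. A. (2008). Learning geometric concepts via Gaussian surface area. *Proc. 49th IEEE FOCS*, 541–550.

Koike, Y. (2024). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.

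Lopes, M. E., Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1807, 169–187. Springer.

Ouimet, F. (2022). Local normal approximations and probability metric bounds for the matrix-variate $T$ distribution and its application to Hotelling's $T$ statistic. arXiv:2202.04100.

Stewart, K. (2020). Total variation approximation of random orthogonal matrices by Gaussian matrices. *J. Theoret. Probab.* 33. arXiv:1704.06641.
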